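\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\si}{\mathrm{SI}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\btau}{\boldsymbol{\tau}}

\title{Counting and sampling lattice points in shift-invariant convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

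\begin{document}
\maketitle

\begin{abstract}
We study how large a ball a convex body in $\R^n$ must contain before its integer points can be approximately counted and sampled in polynomial time. Kannan and Vempala (1997) showed that radius of order $n\sqrt{\log M}$ suffices for polytopes with $M$ facets. For general convex bodies the classical bound is of order $n^{3/2}$.

We show that if a convex body contains a ball of radius $r\ge 3\sqrt n$, then both tasks can be performed to accuracy $\eps$ in time $2^{O(n^2/r^2)}$ times a polynomial in the input size and $1/\eps$. Radius $n/\sqrt{\log n}$ therefore suffices, whatever the number of facets. Under Gap-ETH the exponent $n^2/r^2$ is optimal, so $n/\sqrt{\log n}$ is the threshold for polynomial time.

The result rests on an unconditional comparison. The number of integer points and the volume agree up to a factor $\exp(O(n/r+n^2/r^2))$, and this is tight in both directions. We also show that a conjectured inequality of Wills (1973), which Hadwiger disproved, becomes true in every dimension once a universal constant is inserted: every convex body has at most $\sum_k 1.45^k\,V_{n-k}$ integer points, where the $V_j$ are its intrinsic volumes. The proofs combine the shift-invariance method that De, Long and Servedio developed for density estimation with a short entropy argument.
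\end{abstract}

\section{Introduction}

In the lattice point problem, an algorithm has access to a convex body $K\subset\R^n$, and must either estimate $G(K)=|K\cap\Z^n|$ or produce a nearly uniform element of $K\cap\Z^n$. Contingency tables, integral flows and knapsack solutions can all be described in this way. The continuous versions of the two tasks take polynomial time \cite{DFK91}. The discrete versions include integer programming, so some assumption on $K$ is needed.

One line of work exploits the combinatorial structure of particular polytopes. A second, to which this paper belongs, assumes only that $K$ is large compared with the lattice, and rounds continuous samples. Suppose that $K$ contains a ball of radius $r$. Rounding moves a point by a distance of order $\sqrt n$, so it can be absorbed by a dilation of ratio $1+O(\sqrt n/r)$. This changes the volume by a constant factor when $r$ is of order $n^{3/2}$. Kannan and Vempala \cite{KV97} observed that \emph{randomized} rounding moves a point by only $O(1)$ in any fixed direction. A union bound over the facets then shows that radius of order $n\sqrt{\log M}$ suffices for a polytope with $M$ facets.

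A cube shows that radius of order $n$ is necessary if $G(K)$ is to be within a constant factor of the volume. For polytopes with few facets this leaves a small gap. For polytopes with exponentially many facets, spectrahedra, or bodies given by an oracle, it leaves the whole range from $n$ to $n^{3/2}$. We determine the right radius, both for the comparison with volume and for polynomial-time computation.

\medskip
\noindent{\bf The bodies we consider.}
De, Long and Servedio \cite{DLS19} measure the smoothness of a density by the $L_1$ distance between the density and its small translates. Their notion, \emph{shift-invariance}, tolerates jump discontinuities, so it applies to the uniform density on $K$. Averaged over directions it equals
\[
\lambda(K)=S(K)/V(K),
\]
the ratio of surface area to volume. If $K$ contains a ball of radius $r$ then $\lambda(K)\le n/r$ (Claim~\ref{clm:si}). This parameter does not involve the facets of $K$, and it takes the place of the union bound in our analysis.

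\medskip
\noindent{\bf Our computational framework.}
Let $B$ be the Euclidean unit ball. The body is given by a membership oracle, together with $x_0,r,R$ such that $x_0+rB\subseteq K\subseteq x_0+RB$. To \emph{$\eps$-count} is to output a number that lies in $(1\pm\eps)G(K)$ with probability at least $3/4$. To \emph{$\eps$-sample} is to output a point whose law is within total variation distance $\eps$ of uniform on $K\cap\Z^n$. We take $0<\eps\le1/2$, and we measure time in oracle calls and arithmetic operations.

\subsection{Results}

Our main algorithmic result is the following.

\begin{theorem}\label{thm:alg}
If $r\ge3\sqrt n$, one can $\eps$-count and $\eps$-sample in time
\[
2^{O(n^2/r^2)}\cdot\poly\big(n,\log(R/r),1/\eps\big).
\]
In particular the time is polynomial if $r=\Omega(n/\sqrt{\log n})$. Both tasks also take polynomial time, with no condition on $r$, under the promise that $S(K)\le V(K)$.
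\end{theorem}

It relies on a comparison of $G(K)$ with $V(K)$.

\begin{theorem}\label{thm:volume}
Every convex body $K\subset\R^n$ satisfies
\[
G(K)\le V(K)\exp\Big(\sqrt{\pi/6}\,\lambda(K)+\lambda(K)^2/6\Big).
\]
If $K$ contains a ball of radius $r\ge3\sqrt n$ and $\Lambda=n/r$, then
\[
e^{-\Lambda-6\Lambda^2}\le\frac{G(K)}{V(K)}\le e^{\Lambda+\Lambda^2/6}.
\]
\end{theorem}

Thus radius $n/\eps$ gives $G(K)=(1\pm O(\eps))V(K)$ for all convex bodies. A condition $r=\Omega(\sqrt n)$ is needed for the lower bound, since a ball of radius less than $\sqrt n/2$ can miss $\Z^n$.

\medskip
\noindent{\bf Application: Wills' inequality.}
The intrinsic volumes of $K$ are defined by Steiner's formula $V(K+tB)=\sum_{k=0}^n\omega_kt^kV_{n-k}(K)$, where $\omega_k$ is the volume of the $k$-dimensional unit ball. Thus $V_n=V$ and $V_{n-1}=S/2$. Wills \cite{Wil73} conjectured that $G(K)\le\sum_kV_{n-k}(K)$, and Hadwiger \cite{Had79} found counterexamples in high dimension. We show that the conjecture is off by at most a universal rescaling.

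\begin{theorem}\label{thm:wills}
For every $n$ and every nonempty compact convex set $K\subset\R^n$,
\[
G(K)\le\int_{\R^n}e^{-\frac32\dist(x,K)^2}dx=\sum_{k=0}^n\Big(\frac{2\pi}{3}\Big)^{k/2}V_{n-k}(K).
\]
\end{theorem}

The coefficient of the volume is $1$, and the coefficient of $V_{n-k}$ does not depend on $n$. By Hadwiger's example, the base $\sqrt{2\pi/3}<1.45$ cannot be lowered to $1$. We do not determine the best base. Section~\ref{sec:logconcave} gives a version for log-concave densities, which bounds the error of their Riemann sums in terms of shift-invariance.

\medskip
\noindent{\bf Lower bounds.}
The two-sided estimate in Theorem~\ref{thm:volume} is optimal up to the constants in the exponents, for all $n$ and all $r\ge3\sqrt n$ (Proposition~\ref{prop:tight}). The running time in Theorem~\ref{thm:alg} is conditionally optimal as well.

\begin{theorem}\label{thm:hard}
Assume randomized Gap-ETH. Let $r(n)$ be a nondecreasing integer function, computable in time $\poly(n)$, with $3\sqrt n\le r(n)=o(n/\sqrt{\log n})$. Then no algorithm can $\frac14$-count or $\frac14$-sample in time $2^{o(n^2/r(n)^2)}\poly(n)$ for all bodies that contain a ball of radius $r(n)$. This holds even if $R=\poly(n)$ and membership can be decided in time $\poly(n)$.
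\end{theorem}

\subsection{Our approach}

The method of \cite{DLS19} is to convolve a density with a compactly supported product kernel. The convolution is an average of small translates, so shift-invariance bounds the error. After the convolution, only a few Fourier coefficients matter. We use the density $T$ of a sum $\bU+\bU'$ of two independent uniform points of the unit cube. Its Fourier transform vanishes on $\Z^n\setminus\{0\}$, so for lattice sums only the zeroth coefficient matters: the sum of $f*T$ over $\Z^n$ is exactly $\int f$.

The obstacle is that an $L_1$ error bound says nothing directly about values on $\Z^n$, a set of measure zero. We use convexity to overcome this in two ways.

In Section~\ref{sec:restricted} we bound $G(K)$ from below when $\lambda(K)$ is small. The randomized rounding of a point $\bX$ is the midpoint of two translates of $\bX$, each by a vector that is independent of $\bX$. Shift-invariance keeps both translates in $K$, and then their midpoint is in $K$ too.

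In Section~\ref{sec:general} we treat the upper bound, where the lattice points might crowd near the boundary. Blur a uniform lattice point $\bY\in K$ to $\bW=\bY+\bU+\bU'$. The conditional mean $\E[\bY\mid\bW]$ lies in $K$, and by symmetry it differs from $\bW$ by $2\E[\bU'\mid\bW]$. So $\bW$ can be far from $K$ only if it reveals the shift $\bU'$. The information that it reveals is exactly $h(\bW)-\ln G(K)$. On the other hand, shift-invariance limits the entropy $h(\bW)$ of a random point near $K$. Comparing the two statements bounds both $G(K)$ and the distance from $\bW$ to $K$. A continuous version extends the lower bound to large $n/r$.

In Section~\ref{sec:alg} we analyze the algorithm, which is that of \cite{KV97} with a smaller enlargement of $K$. The analysis in \cite{KV97} makes \emph{every} lattice point nearly equally likely. We give up on an $\eps$ fraction of the points, and we bound the number of these exceptional points by applying the entropy argument to them alone.

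\medskip
\noindent{\bf The lower bounds.}
A body with inradius $r$ can carry a weight close to $e^{-\Phi(x)}$ on $m=\Theta(n^2/r^2)$ of its coordinates, where $\Phi$ is a convex function with constant slope in each coordinate. The other coordinates only supply the weight. In Section~\ref{sec:lower} we take $\Phi$ to be an $\ell_1$ distance, and then a penalty for falsified clauses.

\subsection{Related work}

The closest work is \cite{KV97}. We know of no earlier result that removes its dependence on the number of facets. Better conditions are available for special families such as transportation polytopes \cite{DKM97,Mor02}, and Barvinok and Hartigan \cite{BH10} give maximum entropy estimates for polytopes that satisfy further analytic conditions. For arbitrary bodies, the enumeration algorithm of \cite{DPV11} takes time $2^{O(n)}\max_xG(K+x)$.

In the geometry of numbers (see \cite{GW93}), Bokowski, Hadwiger and Wills \cite{BHW72} proved the sharp lower bound $G>V-S/2$. It is vacuous when $\lambda(K)\ge2$, which is the range where our lower bound adds to it. The classical upper bounds include Davenport's bound by coordinate projections \cite{Dav51} and Bokowski's inequality $G(K)\le V(K+\omega_n^{-1/n}B)$ \cite{Bok75}. In terms of surface area, both have a first-order term that can be as large as a constant times $\sqrt n\,S$. Theorem~\ref{thm:wills} removes the factor $\sqrt n$. The integral formula in that theorem is Hadwiger's \cite{Had75}.

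Several of our tools are borrowed. The line-by-line computation in Claim~\ref{clm:si} follows the treatment of log-concave densities in \cite{DLS19}. Adding a uniform variable to convert discrete entropy into differential entropy goes back at least to Massey \cite{Mas88}. Bounding conditional means by information is familiar from Marton's transportation method \cite{Mar96} and from \cite{RZ16}. The independence statement in Fact~\ref{fact:round} is the basic property of dithered quantization \cite{Sch64}. Nearly shift-invariant distributions and their roundings have also been used recently in discrepancy theory \cite{KL26}.

\section{Preliminaries}

A \emph{convex body} is a compact convex set with nonempty interior. We write $|\cdot|$ for the Euclidean norm and $Q=[-\frac12,\frac12]^n$. Log-concave functions are assumed to be upper semicontinuous, with finite positive integral. Such a function $f$ decays exponentially, and $K_s=\{f\ge s\}$ is a convex body for $0<s<\max f$. We refer to \cite{Sch14} for standard facts on convex sets.

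We use Gaussian concentration in the following form \cite{BLM13}. If $F$ is $L$-Lipschitz and $\bg$ is a standard Gaussian vector, then for $u\ge0$,
\begin{equation}\label{eq:gauss}
\E e^{uF(\bg)}\le e^{u\E F(\bg)+u^2L^2/2},\qquad
\Pr[F(\bg)>\E F(\bg)+u]\le e^{-u^2/(2L^2)}.
\end{equation}

\subsection{Shift-invariance}

\begin{definition}
For a log-concave function $f$ on $\R^n$ and $v\in\R^n$, let
\[
\si(f,v)=\sup_{\kappa>0}\frac1\kappa\int|f(x+\kappa v)-f(x)|\,dx,
\qquad
\lambda(f)=\sqrt{\frac\pi2}\cdot\frac{\E\,\si(f,\bg)}{\int f},
\]
where $\bg$ is a standard Gaussian vector. For a convex body $K$ let $\lambda(K)=\lambda(1_K)$.
\end{definition}

\begin{claim}\label{clm:si}
Let $K$ be a convex body with outer unit normal $\nu$. Then $\si(1_K,v)=\int_{\partial K}|v\cdot\nu|$ and $\lambda(K)=S(K)/V(K)$. If $K$ contains a ball of radius $r$, then $\lambda(K)\le n/r$. For log-concave $f$,
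\[
\lambda(f)\int f=\int_0^{\max f}S(K_s)\,ds.
\]
\end{claim}

\begin{proof}
By homogeneity we may take $|v|=1$. A line parallel to $v$ that meets $K$ in a chord of length $\ell>0$ contributes $2\min(\kappa,\ell)$ to the integral. After division by $\kappa$, this increases to $2$ as $\kappa$ decreases to $0$. So $\si(1_K,v)$ is twice the volume of the projection of $K$ along $v$, which equals $\int_{\partial K}|v\cdot\nu|$. Since $\E|\bg\cdot\nu|=\sqrt{2/\pi}$, we get $\lambda(K)=S(K)/V(K)$.

If $x_0+rB\subseteq K$, the divergence theorem gives $nV(K)=\int_{\partial K}(x-x_0)\cdot\nu\ge rS(K)$. The last assertion follows from $|f(x)-f(x')|=\int|1_{K_s}(x)-1_{K_s}(x')|\,ds$ and monotone convergence.
\end{proof}

Shift-invariance controls how fast the neighborhoods of a body grow. For $t\ge0$ and $c>0$ define
\[
f_t(x)=\sup_{|z-x|\le t}f(z),\qquad
Z_c(f)=\int\sup_z f(z)e^{-c|x-z|^2}dx,\qquad
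\psi(u)=\sqrt{\frac\pi2}\,u+\frac{u^2}2.
\]
For a nonempty compact convex set $K$ we write $Z_c(K)=\int e^{-c\,\dist(x,K)^2}dx$. This is $Z_c(1_K)$.

\begin{claim}\label{clm:growth}
For log-concave $f$,
\[
\int f_t\le e^{\lambda(f)t}\int f
\qquad\text{and}\qquad
Z_c(f)\le e^{\psi(\lambda(f)/\sqrt{2c})}\int f.
\]
For every nonempty compact convex set $K$, we have $Z_c(K)=\sum_k(\pi/c)^{k/2}V_{n-k}(K)$.
\end{claim}

\begin{proof}
The function $(x,t)\mapsto f_t(x)$ is log-concave, so $\ln\int f_t$ is concave in $t$ by Pr\'ekopa's theorem \cite{Pre73}. By Steiner's formula, $\int f_t=\int V(K_s+tB)\,ds$ is a polynomial in $t$. By Claim~\ref{clm:si}, its logarithmic derivative at $0$ is $\lambda(f)$. This proves the first bound.

Let $\btau=|\bg|/\sqrt{2c}$, where $\bg$ is a standard Gaussian vector in $\R^2$. Then $\Pr[\btau\ge t]=e^{-ct^2}$, and so
\[
f(z)e^{-c|x-z|^2}=f(z)\Pr[\btau\ge|x-z|]\le\E f_{\btau}(x).
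\]
Hence $Z_c(f)\le\E e^{\lambda(f)\btau}\int f$. The second bound follows from \eqref{eq:gauss} and $\E|\bg|=\sqrt{\pi/2}$. Finally, $Z_c(K)=\E V(K+\btau B)$ and $\omega_k\E\btau^k=(\pi/c)^{k/2}$.
\end{proof}

\subsection{Entropy}

We write $H$, $h$ and $I$ for Shannon entropy, differential entropy and mutual information, all in nats. We apply $h$ only to bounded densities with bounded support, so it is always finite. For a positive integrable function $w$, nonnegativity of relative entropy gives
\begin{equation}\label{eq:gibbs}
h(\bW)+\E\ln w(\bW)\le\ln\int w.
\end{equation}
In particular,
\begin{equation}\label{eq:near}
h(\bW)\le\ln Z_c(K)+c\,\E\,\dist(\bW,K)^2.
\end{equation}

\begin{claim}\label{clm:mean}
If $\bU$ is uniform on $Q$ and $\bW$ is any random vector, then $6\,\E\big|\E[\bU\mid\bW]\big|^2\le I(\bU;\bW)$.
\end{claim}

\begin{proof}
Since $\sinh(u)/u\le e^{u^2/6}$, we have $\E e^{\theta\cdot\bU}\le e^{|\theta|^2/24}$. By the variational formula for relative entropy, a law with mean $\mu$ has relative entropy at least $\theta\cdot\mu-|\theta|^2/24$ with respect to the law of $\bU$. For $\theta=12\mu$ this is $6|\mu|^2$. Apply this to the conditional law of $\bU$ given $\bW$, and average.
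\end{proof}

\subsection{A useful kernel}

Let $T=1_Q*1_Q$, so that $T(x)=\prod_i(1-|x_i|)_+$. To \emph{round} a point $\bX$, draw an independent uniform $\bU\in Q$ and return the point $\bY\in\Z^n$ nearest to $\bX+\bU$. This is ordinary randomized rounding.

\begin{fact}\label{fact:round}
We have $\Pr[\bY=y\mid\bX=x]=T(x-y)$. The vector $\bY-\bX-\bU$ is uniform on $Q$ and independent of $\bX$.
\end{fact}

Indeed, the probability in question is $\Pr[x+\bU\in y+Q]$, and for each $x$ the point $x+\bU$ is uniform modulo $\Z^n$.

\section{A restricted problem: a lower bound for bodies of small surface area}\label{sec:restricted}

We first reduce lower bounds on $G(K)$ to a question about translates, in which the lattice plays no part.

\begin{lemma}\label{lem:midpoint}
Let $K_0$ and $K$ be convex bodies. Let $\bX$ and $\bU$ be independent and uniform on $K_0$ and $Q$ respectively. Then
\[
G(K)\ge V(K_0)\big(1-2\Pr[\bX+2\bU\notin K]\big).
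\]
\end{lemma}

\begin{proof}
Round $\bX$ to $\bY$ using $\bU$, and let $\widetilde\bU=\bY-\bX-\bU$. By Fact~\ref{fact:round}, the points $\bX+2\bU$ and $\bX+2\widetilde\bU$ have the same law. Their midpoint is $\bY$, so convexity gives $\Pr[\bY\notin K]\le2\Pr[\bX+2\bU\notin K]$. Also, for every $y\in\Z^n$,
\[
\Pr[\bY=y]=\frac1{V(K_0)}\int_{K_0}T(x-y)\,dx\le\frac1{V(K_0)}.
\]
Hence $\Pr[\bY\in K]\le G(K)/V(K_0)$.
\end{proof}

With $K_0=K$ we recover the inequality of \cite{BHW72} with a slightly worse constant. The freedom to choose another $K_0$ will be used in Section~\ref{sec:volume-proof}.

\begin{corollary}\label{cor:small}
Every convex body satisfies $G(K)\ge V(K)-S(K)/\sqrt3$. In particular, $G(K)\ge e^{-\lambda(K)}V(K)$ if $\lambda(K)\le1$.
\end{corollary}

\begin{proof}
Let $\bX$ be uniform on $K$. For fixed $v$ we have $\Pr[\bX+v\notin K]\le\si(1_K,v)/(2V(K))$. Since $\E|\bU\cdot\nu|\le1/\sqrt{12}$ for each unit vector $\nu$, Claim~\ref{clm:si} gives $\Pr[\bX+2\bU\notin K]\le\lambda(K)/\sqrt{12}$. Now apply Lemma~\ref{lem:midpoint}. The last assertion holds because $1-u/\sqrt3\ge e^{-u}$ on $[0,1]$.
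\end{proof}

\section{Lattice points and volume for general convex bodies}\label{sec:general}

In this section we prove Theorems~\ref{thm:volume} and~\ref{thm:wills}.

\subsection{Outline of the proof}

We show that a blurred point $\bW$ gains entropy at least $\frac32\E\,\dist(\bW,K)^2$. We then compare this with \eqref{eq:near}. For $c=3/2$ the distance terms cancel, which gives Theorem~\ref{thm:wills}. For $c=1/2$ a bound on the distance remains. That bound gives the lower estimate in Theorem~\ref{thm:volume}, and it is also the basis of Section~\ref{sec:alg}.

\subsection{The entropy of a blurred point}

\begin{lemma}\label{lem:blur}
Let $\bU,\bU'$ be uniform on $Q$. In each part below, all summands are independent.
\begin{enumerate}
\item[(a)] If $\bY$ takes finitely many values in $\Z^n$ and $\bW=\bY+\bU+\bU'$, then
\[
H(\bY)+\tfrac32\,\E\big|\bW-\E[\bY\mid\bW]\big|^2\le h(\bW).
\]
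\item[(b)] If $\bX$ is uniform on a convex body $K$ and $\bW=\bX+2\bU$, then
\[
\ln V(K)+\tfrac32\,\E\big|\bW-\E[\bX\mid\bW]\big|^2\le h(\bW).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The density of $\bY+\bU$ equals $\Pr[\bY=y]$ on the cube $y+Q$, so $h(\bY+\bU)=H(\bY)$. Therefore
\[
I(\bU';\bW)=h(\bW)-h(\bW\mid\bU')=h(\bW)-H(\bY).
\]
The pairs $(\bU,\bW)$ and $(\bU',\bW)$ have the same law, so
\[
\bW-\E[\bY\mid\bW]=\E[\bU+\bU'\mid\bW]=2\,\E[\bU'\mid\bW].
\]
By Claim~\ref{clm:mean}, the expected squared norm of this vector is at most $\frac23I(\bU';\bW)$.

(b) Here $I(\bU;\bW)=h(\bW)-\ln V(K)$ and $\bW-\E[\bX\mid\bW]=2\,\E[\bU\mid\bW]$. Apply Claim~\ref{clm:mean} again.
\end{proof}

For $y\in K\cap\Z^n$ define
\[
\Delta(y)=\E\,\dist(y+\bU+\bU',K)^2.
\]
Let $A\subseteq K\cap\Z^n$ be nonempty and let $\bY$ be uniform on $A$. Since $K$ is convex, $\E[\bY\mid\bW]\in K$. Lemma~\ref{lem:blur}(a) and \eqref{eq:near} therefore give, for every $c>0$,
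\begin{equation}\label{eq:main}
\ln|A|+\Big(\frac32-c\Big)\frac1{|A|}\sum_{y\in A}\Delta(y)\le\ln Z_c(K).
\end{equation}
This holds for any compact convex set $K$. In the same way, if $\bX$ is uniform on a convex body $K$, then Lemma~\ref{lem:blur}(b), inequality \eqref{eq:near} with $c=1/2$, and Claim~\ref{clm:growth} give
\begin{equation}\label{eq:continuous}
\E\,\dist(\bX+2\bU,K)^2\le\ln\frac{Z_{1/2}(K)}{V(K)}\le\psi(\lambda(K)).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:wills}}

If $G(K)=0$ the inequality is trivial. Otherwise take $A=K\cap\Z^n$ and $c=3/2$ in \eqref{eq:main} to obtain $G(K)\le Z_{3/2}(K)$. The expansion in intrinsic volumes is given by Claim~\ref{clm:growth}. \qed

\subsection{Proof of Theorem~\ref{thm:volume}}\label{sec:volume-proof}

Theorem~\ref{thm:wills} and Claim~\ref{clm:growth} give $G(K)\le e^{\psi(\lambda(K)/\sqrt3)}V(K)$, which is the first assertion. The upper bound in terms of $\Lambda$ follows because $\lambda(K)\le\Lambda$.

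If $\Lambda\le1$, the lower bound follows from Corollary~\ref{cor:small}. Suppose that $\Lambda>1$ and $x_0+rB\subseteq K$. Put
\[
\theta=\frac{4\Lambda}r=\frac{4\Lambda^2}n\le\frac49,\qquad K_0=x_0+(1-\theta)(K-x_0).
\]
By convexity, $K_0+4\Lambda B=K_0+\theta rB\subseteq K$. The body $K_0$ contains a ball of radius $r/2$, so $\lambda(K_0)\le2\Lambda$. Let $\bX$ be uniform on $K_0$. By \eqref{eq:continuous} for $K_0$ and Markov's inequality,
\[
\Pr[\bX+2\bU\notin K]\le\frac{\psi(2\Lambda)}{16\Lambda^2}\le\frac{\sqrt{2\pi}+2}{16}<0.3.
\]
Since $1-\theta\ge e^{-3\theta/2}$ for $0\le\theta\le1/2$, Lemma~\ref{lem:midpoint} yields
\[
G(K)\ge0.4\,(1-\theta)^nV(K)\ge e^{-1-6\Lambda^2}V(K)\ge e^{-\Lambda-6\Lambda^2}V(K).
\]
This completes the proof. \qed

\medskip
The lattice points of $K$ are also equidistributed with respect to all convex sets.

\begin{corollary}
If $S(K)\le V(K)$, then $|G(K\cap C)-V(K\cap C)|\le2S(K)$ for every closed convex set $C$.
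\end{corollary}

\begin{proof}
We may assume that $K\cap C$ is nonempty. Intrinsic volumes are monotone under inclusion, so Theorem~\ref{thm:wills} and Claim~\ref{clm:growth} give
\[
G(K\cap C)-V(K\cap C)\le Z_{3/2}(K)-V(K)\le\big(e^{\lambda(K)}-1\big)V(K)\le2S(K).
\]
The opposite bound is trivial if $V(K\cap C)=0$. Otherwise it follows from Corollary~\ref{cor:small} and $S(K\cap C)\le S(K)$.
\end{proof}

\section{Sampling and counting}\label{sec:alg}

In this section we prove Theorem~\ref{thm:alg}. We use the following standard result.

\begin{fact}[\cite{DFK91,KLS97}]\label{fact:dfk}
Let a convex body be given by a weak membership oracle, together with inner and outer balls of radii $r$ and $R$. In time $\poly(n,\log(R/r),1/\eta)$ one can sample within total variation distance $\eta$ of the uniform law on the body. In the same time one can estimate its volume within a factor $1\pm\eta$, with probability at least $0.95$.
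\end{fact}

Individual values of $\Delta$ can be large: at a vertex of a large axis-parallel cube, $\Delta(y)=n/12$. The next lemma shows that large values are rare.

\begin{lemma}\label{lem:most}
Let $K$ be a convex body and let $t>0$. All but at most $e^{\psi(\lambda(K))-t}V(K)$ points $y\in K\cap\Z^n$ satisfy
\[
\Pr\big[y+\bU+\bU'\in K+2\sqrt t\,B\big]\ge1-e^{-t}.
\]
\end{lemma}

\begin{proof}
Let $A=\{y\in K\cap\Z^n:\Delta(y)>t\}$. If $A$ is nonempty, \eqref{eq:main} with $c=1/2$ gives $|A|\le e^{-t}Z_{1/2}(K)$. By Claim~\ref{clm:growth} this is at most $e^{\psi(\lambda(K))-t}V(K)$.

Now let $y\notin A$. Write each coordinate of $\bU$ and $\bU'$ as the normal distribution function of a standard Gaussian variable, minus $1/2$. That function is $(2\pi)^{-1/2}$-Lipschitz. So $\dist(y+\bU+\bU',K)$ is a $\pi^{-1/2}$-Lipschitz function of a standard Gaussian vector in $\R^{2n}$. Its mean is at most $\sqrt{\Delta(y)}\le\sqrt t$. By \eqref{eq:gauss}, it exceeds $2\sqrt t$ with probability at most $e^{-\pi t/2}\le e^{-t}$.
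\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Write $G=G(K)$ and $V=V(K)$. If $r\ge3\sqrt n$, set $\lambda=n/r$ and $b=\lambda+6\lambda^2$. Under the promise $S(K)\le V(K)$, set $\lambda=b=1$ instead. By Claim~\ref{clm:si}, Theorem~\ref{thm:volume} and Corollary~\ref{cor:small}, in both cases
\[
\lambda(K)\le\lambda\qquad\text{and}\qquad G\ge e^{-b}V.
\]
Put $\eta=\eps/10$, $t=\psi(\lambda)+b+\ln(1/\eta)$ and $\rho=2\sqrt t$. In the first case let $K'=x_0+(1+\rho/r)(K-x_0)$. In the second let $K'=K+\rho B$; the ellipsoid method provides a weak membership oracle for this body \cite{GLS88}. In both cases
\[
K+\rho B\subseteq K'\qquad\text{and}\qquad V(K')\le e^{\lambda\rho}V,
\]
where the second case uses Claim~\ref{clm:growth}.

\emph{The algorithm.} A trial draws a uniform point of $K'$, rounds it to $\bY$, and accepts if $\bY\in K$. We run $J$ independent trials, with $J$ chosen below. To sample, we return the first accepted point, or an arbitrary point if there is none. To count, we return the fraction of accepted trials times an estimate of $V(K')$.

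\emph{Correctness.} By Fact~\ref{fact:round},
\[
\Pr[\bY=y]=\frac{a(y)}{V(K')},\qquad\text{where}\quad a(y)=\Pr[y+\bU+\bU'\in K']\le1.
\]
By Lemma~\ref{lem:most}, $a(y)\ge1-\eta$ for all but at most $\eta e^{-b}V\le\eta G$ points of $K\cap\Z^n$. So the acceptance probability $p$ satisfies
\begin{equation}\label{eq:accept}
(1-2\eta)G\le p\,V(K')\le G.
\end{equation}
Given acceptance, each point has probability at most $1/((1-2\eta)G)$. An accepted point is therefore within total variation distance $2\eta$ of uniform.

By \eqref{eq:accept} we have $p\ge p_0:=\frac12e^{-b-\lambda\rho}$. Take $J=\lceil10/(p_0\eta^2)\rceil$. The probability that no trial accepts is at most $\eta$. By Chebyshev's inequality, the accepted fraction lies in $(1\pm\eta)p$ with probability at least $0.9$.

We draw the points of $K'$ using Fact~\ref{fact:dfk}, with error $\eta/J$ each. This changes the law of the whole run by at most $\eta$. We estimate $V(K')$ within a factor $1\pm\eta$. The sampling error is then at most $4\eta\le\eps$. By \eqref{eq:accept}, the count lies in $(1\pm\eps)G$ with probability at least $0.85-\eta\ge3/4$.

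\emph{Complexity analysis.} Since $\lambda\rho\le\lambda^2+t$, we have $1/p_0\le2^{O(1+\lambda^2)}/\eps$. The running time is polynomial in $J$, $n$ and $\log(R/r)$, as claimed.
\end{proof}

\begin{remark}[Other lattices]
Let a full-rank lattice $\mathcal L$ be given by a basis whose Gram--Schmidt vectors have length at most $1$. The centered box with these vectors as edges tiles $\R^n$ under $\mathcal L$, and the nearest plane algorithm \cite{Bab86} finds the tile that contains a given point. The arguments above use only that $Q$ is a centered box that tiles and has sides at most $1$. With the new box, $h(\bY+\bU)=H(\bY)+\ln\det\mathcal L$, and the rounding probabilities are $\det\mathcal L$ times the density of $\bU+\bU'$. So Theorems~\ref{thm:alg}, \ref{thm:volume} and~\ref{thm:wills} hold for $\mathcal L$, with $G(K)$ replaced by $\det\mathcal L\cdot|K\cap\mathcal L|$.
\end{remark}

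\section{Riemann sums of log-concave densities}\label{sec:logconcave}

The same argument applies to log-concave densities, which are the main example in \cite{DLS19}. No continuity or tail parameter enters the bound.

\begin{theorem}\label{thm:logconcave}
Let $f$ be a log-concave density on $\R^n$. For every $x_0\in\R^n$ and $\delta>0$,
\[
1-\frac{\delta\lambda(f)}{\sqrt3}\le\delta^n\sum_{y\in\Z^n}f(x_0+\delta y)\le\exp\Big(\sqrt{\pi/6}\,\delta\lambda(f)+\delta^2\lambda(f)^2/6\Big).
\]
\end{theorem}

\begin{proof}
Replacing $f$ by $\delta^nf(x_0+\delta\,\cdot)$ multiplies $\lambda(f)$ by $\delta$, so we may take $x_0=0$ and $\delta=1$. For the lower bound, apply Corollary~\ref{cor:small} to each level set $K_s$, integrate over $s$, and use Claim~\ref{clm:si}.

For the upper bound, let $A\subset\Z^n$ be a finite nonempty set on which $f>0$. Draw $\bY\in A$ with probability proportional to $f$. Put $\bW=\bY+\bU+\bU'$ and $\overline\bY=\E[\bY\mid\bW]$. By Lemma~\ref{lem:blur}(a) and Jensen's inequality for the concave function $\ln f$,
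\[
\ln\sum_{y\in A}f(y)=H(\bY)+\E\ln f(\bY)
\le h(\bW)+\E\Big[\ln f(\overline\bY)-\tfrac32|\bW-\overline\bY|^2\Big].
\]
By \eqref{eq:gibbs} with $w(x)=\sup_zf(z)e^{-\frac32|x-z|^2}$, the right side is at most $\ln Z_{3/2}(f)$. Take the supremum over $A$ and apply Claim~\ref{clm:growth}.
\end{proof}

The class $\mathcal C_{\si}(c,n)$ of \cite{DLS19} consists of the densities with $\si(f,v)\le c$ for all unit vectors $v$. Its log-concave members satisfy $\lambda(f)\le c\sqrt{\pi n/2}$. For them, every grid of mesh $\eps/(c\sqrt n)$ therefore gives error $O(\eps)$. The order of this mesh is optimal: the uniform density on $[0,1]^n$ has $c=2\sqrt n$, and its Riemann sum is $(1+\delta)^n$ when $x_0=0$ and $1/\delta$ is an integer.

\section{The exponent $n^2/r^2$ cannot be improved}\label{sec:lower}

\subsection{The family of bodies}

Let $1\le m\le n/2$ and $N=n-m$. Let $\Phi:\R^m\to[0,\infty)$ be a convex function that tends to infinity at infinity. Suppose that $\Phi(x)\le\alpha\|x-p\|_1$ for all $x$, for some $p\in\R^m$ and $\alpha>0$. For an integer $L\ge2r$ define
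\[
K(\Phi,L)=\Big\{(x,z)\in\R^m\times\R^N:\ \frac{\Phi(x)}N+\frac{\|z\|_\infty}L\le1\Big\}.
\]
On the ball of radius $r$ about $(p,0)$, the first term is at most $2\alpha\sqrt m\,r/n$ and the second is at most $1/2$. So $K(\Phi,L)$ contains this ball whenever
\begin{equation}\label{eq:ball}
4\alpha\sqrt m\le n/r.
\end{equation}
If $x\in\Z^m$ and $\Phi(x)\le N$, the number of lattice points of $K(\Phi,L)$ above $x$ is
\begin{equation}\label{eq:fiber}
\big(2\lfloor L(1-\Phi(x)/N)\rfloor+1\big)^N\le(2L+1)^Ne^{-\Phi(x)/2},
\end{equation}
with equality if $\Phi(x)=0$. If $\Phi(x)>N$ there are none.

\subsection{Tightness of the comparison with volume}

\begin{proposition}\label{prop:tight}
There is a constant $c>0$ with the following property. For all $n$ and $r\ge3\sqrt n$, with $\Lambda=n/r$, there are convex bodies $K_+,K_-\subset\R^n$ that contain balls of radius $r$ and satisfy
\[
\frac{G(K_+)}{V(K_+)}\ge e^{c(\Lambda+\Lambda^2)},\qquad
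\frac{G(K_-)}{V(K_-)}\le e^{-c(\Lambda+\Lambda^2)}.
\]
\end{proposition}

\begin{proof}
Suppose first that $\Lambda<48$, so that $\Lambda+\Lambda^2\le49\Lambda$. Let $q=\lceil2r\rceil\le3r$. The cubes $[0,q]^n$ and $[\frac14,q+\frac34]^n$ have ratios $(1+\frac1q)^n\ge e^{\Lambda/6}$ and $(1+\frac1{2q})^{-n}\le e^{-\Lambda/12}$.

Now suppose that $\Lambda\ge48$. Take $m=\lfloor(\Lambda/48)^2\rfloor$ and $\Phi(x)=12\|x-p\|_1$. Then $1\le m\le n/2$, and \eqref{eq:ball} holds. Put $F=(1-\Phi/N)_+^N\le e^{-\Phi}$. As $L\to\infty$, the ratio $G/V$ for $K(\Phi,L)$ tends to $\sum_{x\in\Z^m}F(x)\big/\int F$. Dirichlet's integral gives
\[
\int F=\Big(\frac N6\Big)^m\frac{N!}{(N+m)!}\in\big[12^{-m},6^{-m}\big].
\]
If $p=0$, the sum is at least $1$, so the limit is at least $6^m$. If $p=(\frac12,\dots,\frac12)$, the sum is at most $\big(2e^{-6}/(1-e^{-12})\big)^m\le200^{-m}$, so the limit is at most $16^{-m}$. Since $m=\Omega(\Lambda+\Lambda^2)$, it suffices to take $L$ large.
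\end{proof}

\subsection{Encoding a formula}

Randomized Gap-ETH \cite{Din16,MR17} asserts that there are constants $\gamma,c_0>0$ and an integer $D$ for which the following problem has no randomized algorithm with time $O(2^{c_0m})$ and success probability $2/3$. The input is a formula on $m$ variables, with three literals per clause and at most $D$ occurrences of each variable. The task is to distinguish satisfiable formulas from those in which every assignment falsifies at least $\gamma m$ clauses. (The bound on occurrences is without loss of generality, by clause sampling and the reduction of \cite{PY91}.)

Fix such a formula. For a clause $C$ let $\ell_C(x)$ be the sum of its literals, reading the negation of $x_i$ as $1-x_i$. Let $\beta=\max(2,\lceil6/\gamma\rceil)$ and
\[
\Phi(x)=\beta\Big(\sum_C\big(1-\ell_C(x)\big)_++(D+1)\sum_{i=1}^m\dist(x_i,[0,1])\Big).
\]
This function is convex and vanishes at $p=(\frac12,\dots,\frac12)$. The sum over clauses is $D$-Lipschitz in the $\ell_1$ norm, so we may take $\alpha=\beta(2D+1)$.

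For $x\in\Z^m$ let $\bar x$ be the nearest point of $\{0,1\}^m$. Call $x$, and every lattice point $(x,z)$ above it, \emph{bad} if $\bar x$ falsifies at least $\gamma m$ clauses.

\begin{lemma}\label{lem:gap}
The body $K(\Phi,L)$ has at most $2^{-m}(2L+1)^N$ bad lattice points. If the formula is satisfiable, the body has at least $(2L+1)^N$ lattice points.
\end{lemma}

\begin{proof}
The Lipschitz bound on the sum over clauses gives $\Phi(x)\ge\beta(\gamma m+\|x-\bar x\|_1)$ for bad $x$. Hence
\[
\sum_{x\text{ bad}}e^{-\Phi(x)/2}\le e^{-\beta\gamma m/2}\Big(\frac2{1-e^{-\beta/2}}\Big)^m\le(4e^{-3})^m\le2^{-m}.
\]
A satisfying assignment has $\Phi(x)=0$. Both assertions now follow from \eqref{eq:fiber}.
\end{proof}

\subsection{Putting it together}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Write $\Lambda(n)=n/r(n)$, which tends to infinity. Given a formula on $m\ge4$ variables, let $n$ be the least integer with $\Lambda(n)\ge4\alpha\sqrt m$. Then \eqref{eq:ball} holds, and $n\ge9\Lambda(n)^2\ge2m$. Since $r$ is nondecreasing, $\Lambda(n)\le2\Lambda(n-1)=O(\sqrt m)$. The assumption on $r$ also gives $\log n=o(\Lambda(n)^2)=o(m)$.

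Let $L=2r(n)$ and $K=K(\Phi,L)$. This body contains the ball of radius $r(n)$ about $(p,0)$ and lies in a concentric ball of radius $\poly(n)$. Membership in it can be decided in time $\poly(n)$. Constructing $K$ and running an algorithm of the kind in the theorem therefore takes time $2^{o(m)}$.

If every assignment falsifies at least $\gamma m$ clauses, then every lattice point of $K$ is bad. So by Lemma~\ref{lem:gap}, the values of $G(K)$ in the two cases differ by a factor of at least $2^m$, and a $\frac14$-count distinguishes them. A $\frac14$-sample does so too. If the formula is satisfiable, the sample is a lattice point that is not bad with probability at least $\frac34-2^{-m}>\frac23$, and in the other case no such point exists. Either algorithm would contradict Gap-ETH.
\end{proof}

If $r(n)$ is of order $n^{1-\delta}$ for a fixed $0<\delta<1/2$, the reduction takes polynomial time. By the PCP theorem \cite{ALMSS98}, a polynomial-time algorithm for such radii would then imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

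\end{document}
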